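# Limits on the Minimax Gain from Gaussian Model Uncertainty in Linear Regression over Symmetric Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with a Gaussian random measurement matrix, the variance of the measurements depends on the unknown vector. Guo, Zhu, Jiang and Qu recently solved the maximum likelihood problem for a mean matrix of any rank, and observed that this dependence can benefit estimation. This work bounds the benefit for all estimators. Define the gain as the minimax mean squared error without uncertainty divided by that with uncertainty. For i.i.d. uncertainty and a vector in a centered Euclidean ball, the gain is at most an explicit constant $\kappa\approx2.085$, whatever the mean matrix. This constant is the best possible in every dimension $N$. On any compact, convex, origin-symmetric set, the gain from i.i.d. uncertainty is bounded by an absolute constant, and the bound tends to one as an effective dimension grows. For general Gaussian uncertainty whose noise covariance depends on at most $r$ quadratic forms, the supremum of the gain over centered ellipsoids is of order $\min(r,N)$. It equals $\kappa N$ when $r\ge2N-1$.

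## 1. Introduction

The measurement matrix of a linear regression is rarely known exactly. Total least squares treats it as a second unknown [1], and robust estimation guards against all matrices in a given set [2]. The random variable (RV) model regards it as a Gaussian matrix with known mean and variance [3, 4]. In the RV model the uncertainty adds noise, but the level of that noise reveals the norm of the unknown vector. An uncertain matrix may therefore be better than a known one.

Wiesel, Eldar and Beck [3] reduced maximum likelihood estimation in this model to a line search, and the Cramér–Rao bound (CRB) was studied in [4]. Guo, Zhu, Jiang and Qu [5] found a convex reformulation and an algorithm, GRV-ML, that also covers rank-deficient and underdetermined systems. They report that the randomness can be beneficial, but do not bound the benefit. The closest quantitative result that we know is due to Tang, Chen and Gu [6]. Under a restricted isometry assumption, they show that the variance information removes a fraction $O(1/s)$ of the constrained CRB at an $s$-sparse vector. That result concerns unbiased estimators only. Estimation of a normal mean of known length is classical [7], and the value of knowing the length was recently studied for direction estimation from direct observations [8].

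In this work we compare the minimax mean squared errors (MSEs) with and without uncertainty, with no assumption on the mean matrix or the estimator. Their ratio $\Gamma$ obeys three bounds.

1. For i.i.d. uncertainty on a centered ball, or on a centered ellipsoid or box aligned with the singular vectors, $\Gamma\le\kappa\approx2.085$. The constant is sharp on balls. On aligned ellipsoids it is sharp even among underdetermined systems.
2. For i.i.d. uncertainty on any compact, convex, origin-symmetric set, such as an $\ell_1$ ball, $\Gamma\le1+C\sqrt{\log(2+d)/d}$. Here $C$ is absolute and $d\ge1/\kappa$ is an effective dimension. Without convexity or without symmetry, the gain is unbounded.
3. If the noise covariance depends on $r$ quadratic forms, then $\Gamma\le\kappa\min(N,r+3)$ on every centered ellipsoid. Examples approach $\kappa\min(N,\lfloor(r+1)/2\rfloor)$.

The first and third bounds adapt the hardest-rectangle method of Donoho, Liu and MacGibbon [9]. That method does not cover sets such as the $\ell_1$ ball. For the second bound we move an arbitrary prior onto a discrete family of spheres, along a direction chosen from the data. The argument uses Donoho's theorem on linear functionals [10] and pairwise comparison of estimates, an idea from aggregation [11, 12]. The examples for the third bound use the phase retrieval frames of [13].

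## 2. Problem Formulation

Consider the model
$$y=(H+E)x+\epsilon,\qquad x\in K,\tag{1}$$
where $H\in\mathbb R^{M\times N}$ is known and has rank $R$, and $K\subset\mathbb R^N$ is a compact set with at least two points. The noise is $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_M)$ with $\sigma_\epsilon>0$, and we rescale so that $\sigma_\epsilon=1$. The matrix $E$ is independent of $\epsilon$ and has centered, jointly Gaussian entries with a known law. Vector norms are Euclidean, and *symmetric* means $K=-K$.

Each entry of $\operatorname{Cov}(Ex)$ is a quadratic form in $x$. Let $x^{\rm T}Q_1x,\dots,x^{\rm T}Q_rx$, with $Q_l=Q_l^{\rm T}$, be a basis of the span of these forms. We call $r$ the *order* of the uncertainty. In the *i.i.d. case* of [3, 4, 5], the entries of $E$ are independent with variance $\sigma_e^2>0$. Then
$$y\sim\mathcal N\big(Hx,(1+\sigma_e^2\|x\|^2)I_M\big),$$
so $r=1$ and $Q_1=I_N$.

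The minimax risk and the gain are
$$\mathcal R_E(K)=\inf_{\widehat x}\sup_{x\in K}\mathbb E\|\widehat x(y)-x\|^2,\qquad \Gamma=\frac{\mathcal R_0(K)}{\mathcal R_E(K)},$$
where $\mathcal R_0$ refers to the same $H$ with $E=0$. Randomized estimators may be allowed, since by Jensen's inequality they do not lower the risk.

A *level set* is a subset of $K$ obtained by fixing all the values $x^{\rm T}Q_lx$. Let $\rho$ be the supremum of $\mathcal R_0$ over level sets. On a level set, the law of $Ex$ does not depend on $x$. One can therefore simulate (1) by adding independent noise to $Hx+\epsilon$, and so
$$\mathcal R_E(K)\ge\rho.\tag{2}$$
All our lower bounds are proved for $\rho$. They thus hold even for an estimator that is told $\operatorname{Cov}(Ex)$ exactly.

An observation of a random vector $X$ with *precision* $s$ is $HX+s^{-1/2}Z$, where $Z\sim\mathcal N(0,I_M)$ is fresh independent noise. Its minimum MSE is denoted by $\operatorname{mmse}_s(X)$. We use three standard facts.

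- By sufficiency, several observations are equivalent to one whose precision is the sum of their precisions.
- The minimax risk on a compact set at precision $s$ is the supremum of $\operatorname{mmse}_s(X)$ over random vectors $X$ in that set [14].
- If a continuous function is convex in a Euclidean variable and concave in a variable ranging over a compact convex set, then the infimum over the first and the maximum over the second commute [15].

## 3. A Sharp Bound and Two Extensions

The bounds start from the fact that the covariance of $y$ cannot distinguish $x$ from $-x$. Let a uniform sign $\beta$ be observed as $u=\sqrt\gamma\,\beta+\zeta$, with $\zeta\sim\mathcal N(0,1)$. The posterior mean is $\tanh(\sqrt\gamma\,u)$. The density of $u$ is $e^{-\gamma/2}\cosh(\sqrt\gamma\,u)$ times the standard normal density. Hence the minimum MSE is
$$m(\gamma)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma\,\zeta).\tag{3}$$
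Define
$$\frac1\kappa=\max_{\gamma\ge0}\gamma\,m(\gamma),$$
and let $\gamma_*$ be a maximizer. Numerically, $\kappa\approx2.085$. The same number occurs as a recovery threshold of message passing for QPSK signals [16, Table I]. Its numerical value is not used in the proofs.

**Proposition 1.** *Let $v_1,\dots,v_k$ satisfy $v_i^{\rm T}v_j=0$ and $v_i^{\rm T}Q_lv_j=0$ for all $i\ne j$ and all $l$. Suppose that $\sum_jt_jv_j\in K$ whenever all $|t_j|\le1$. Then*
$$\rho\ge\frac1\kappa\sum_{j=1}^k\frac{\|v_j\|^2}{1+\|Hv_j\|^2}.$$

*Proof.* We first show that for every $\gamma\ge0$ there is $t\in[0,1]$ with
$$t^2m(t^2\gamma)\ge\frac1{\kappa(1+\gamma)}.\tag{4}$$
If $\gamma\ge\gamma_*$, take $t^2=\gamma_*/\gamma$. Otherwise take $t=1$. By (3), $(1+\gamma)m(\gamma)$ decreases on $[1,\infty)$. For $1\le\gamma<\gamma_*$ it is therefore at least $(1+\gamma_*)m(\gamma_*)\ge1/\kappa$. For $\gamma\le1$, the inequality $\operatorname{sech}z\ge e^{-z^2/2}$ gives
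$$(1+\gamma)m(\gamma)\ge\sqrt{(1+\gamma)e^{-\gamma}}\ge\sqrt{2/e}.$$
Since $1/\kappa\le\max_\gamma\gamma e^{-\gamma/2}=2/e$, this proves (4).

Choose $t_j$ by (4) for $\gamma_j=\|Hv_j\|^2$, and let $X=\sum_j\beta_jt_jv_j$ with independent uniform signs $\beta_j$. All values of $X$ lie in one level set. Even when the other signs are revealed, the minimum MSE for $\beta_j$ is $m(t_j^2\gamma_j)$. By orthogonality,
$$\rho\ge\operatorname{mmse}_1(X)\ge\sum_j\|v_j\|^2t_j^2m(t_j^2\gamma_j),$$
and (4) completes the proof. ∎

We now treat three cases, according to the set $K$ and the order of the uncertainty.

### 3.1 Case of i.i.d. uncertainty and aligned $K$

Let $H=U\Sigma V^{\rm T}$ be a singular value decomposition with singular values $\lambda_1\ge\dots\ge\lambda_R>0$, and put $\lambda_j=0$ for $j>R$. Write $\widetilde y=U^{\rm T}y$, $\widetilde x=V^{\rm T}x$ and $w_j=\widetilde x_j^2$.

We call $K$ *aligned* if $K=\{x:w\in T\}$, where $T\subset[0,\infty)^N$ is compact, convex and closed under decreasing coordinates toward zero. Centered balls are aligned for every $H$. So are centered ellipsoids and boxes whose axes are the columns of $V$.

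**Proposition 2.** *For i.i.d. uncertainty and aligned $K$, one has $\Gamma\le\kappa$.*

*Proof.* Estimate $\widetilde x_j$ by $c_j\widetilde y_j$ for $j\le R$, and by zero for $j>R$. The risk is
$$\sum_{j\le R}\big[(1-c_j\lambda_j)^2w_j+c_j^2\big]+\sum_{j>R}w_j,$$
which is convex in $c$ and affine in $w$. Exchanging the infimum and the maximum gives
$$\mathcal R_0(K)\le\max_{w\in T}\sum_{j=1}^N\frac{w_j}{1+\lambda_j^2w_j}.$$
For a maximizer $w$, let $v_j$ be $\sqrt{w_j}$ times the $j$th column of $V$. By Proposition 1, the right side is at most $\kappa\rho$. Now apply (2). ∎

If $K$ is the centered ball of radius $B$ and $R<N$, there is no gain at all. Two opposite null vectors of length $B$ give the same law of $y$, and the zero estimator has risk at most $B^2$. Thus $\mathcal R_E(K)=\mathcal R_0(K)=B^2$.

### 3.2 Case of i.i.d. uncertainty and symmetric convex $K$

Throughout this subsection $K$ is symmetric and convex. Define
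$$D=\Big\{\frac{x}{\sqrt{1+\|Hx\|^2}}:x\in K\Big\},\qquad \omega_a=\max_{v\in D}a^{\rm T}v,\qquad \omega=\max_{v\in D}\|v\|.$$
The set $D$ is a compact symmetric subset of $K$, and $\|Hv\|\le1$ on $D$. The *effective dimension* is
$$d=\mathcal R_0(K)/\omega^2.$$
For example, $d\ge\lambda_N^2\mathcal R_0(K)$ when $R=N$.

#### 3.2.1 Linear functionals

The following result is due to Donoho [10]. We include a short proof.

**Proposition 3.** *For each $a\in\mathbb R^N$ there is $g_a\in\mathbb R^M$ such that*
$$\max_{x\in K}\big((a-H^{\rm T}g_a)^{\rm T}x\big)^2+\|g_a\|^2=\omega_a^2.$$

*Proof.* With an arbitrary $g$ in place of $g_a$, the square root of the left side is the maximum of $a^{\rm T}z+g^{\rm T}(u-Hz)$ over the compact convex set
$$\{(z,u):z=tx,\ x\in K,\ t\ge0,\ t^2+\|u\|^2\le1\}.$$
The infimum over $g$ is attained, because this maximum is continuous in $g$ and at least $\|g\|$. Exchanging the infimum and the maximum imposes $u=Hz$. The constraint then reads $t^2(1+\|Hx\|^2)\le1$, and the value is $\omega_a$. ∎

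Let $Y$ be an observation of $x\in K$ with precision $\delta\le1$. By the Cauchy–Schwarz inequality,
$$(a^{\rm T}x-g_a^{\rm T}Y)^2\le\omega_a^2(1+\zeta^2)/\delta,\tag{5}$$
where $\zeta\sim\mathcal N(0,1)$ is the component of $Z$ along $g_a$. If $g_a=0$, any fixed direction may be used.

Applying Proposition 3 to each coordinate gives $\mathcal R_0(K)\le N\omega^2$. Proposition 1 with $k=1$ gives $\mathcal R_0(K)\ge\rho\ge\omega^2/\kappa$. Hence, for uncertainty of any order,
$$1/\kappa\le d\le N,\qquad \Gamma\le\kappa d\le\kappa N.\tag{6}$$

#### 3.2.2 Priors on a discrete family of spheres

For i.i.d. uncertainty, the level sets are the intersections of $K$ with centered spheres. The next result bounds the cost of not knowing which sphere contains $X$.

**Proposition 4.** *Let the uncertainty be i.i.d., let $X\in K$ be random, and let $\|X\|$ be a function of a discrete random variable $W$ with finite entropy $h(W)$, in nats. For $0<\delta\le1$,*
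$$\operatorname{mmse}_{1+\delta}(X)\le\rho+\big(6+16h(W)\big)\,\omega^2/\delta.$$

*Proof.* Take observations $Y_1$ and $Y_2$ with precisions $1$ and $\delta$. Put $p_i=\Pr(W=i)$ and $\mu_i=\mathbb E[X\mid Y_1,W=i]$. Given $W=i$, the vector $X$ lies in one level set, so $\mathbb E\|X-\mu_W\|^2\le\rho$.

Let $u_{ij}$ be the unit vector along $\mu_i-\mu_j$, or a fixed unit vector if $\mu_i=\mu_j$. Let $(X',W')$ be a conditionally independent copy of $(X,W)$ given $(Y_1,Y_2)$. Subtracting $\mu_W-\mu_{W'}$ from $X-X'$ leaves its component orthogonal to $u_{WW'}$ unchanged. Therefore
$$\|X-X'\|^2\le\|(X-\mu_W)-(X'-\mu_{W'})\|^2+\big(u_{WW'}^{\rm T}(X-X')\big)^2.\tag{7}$$
The left side has mean $2\operatorname{mmse}_{1+\delta}(X)$. The first term on the right is the squared distance between two conditionally i.i.d. vectors, so its mean is at most $2\rho$.

For the last term, put $\Delta_{ij}(x)=u_{ij}^{\rm T}x-g_{u_{ij}}^{\rm T}Y_2$. The vector $u_{ij}$ depends only on $Y_1$. Thus (5) gives $\Delta_{ij}(X)^2\le\omega^2(1+\zeta_{ij}^2)/\delta$, where each $\zeta_{ij}$ is standard normal. The variable $\Xi=\sum_{i,j}p_ip_j\exp(\zeta_{ij}^2/4)$ has mean $\sqrt2$, and for all $i,j$ simultaneously,
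$$\zeta_{ij}^2\le4\log\Xi+4\log(1/p_i)+4\log(1/p_j).$$
Both $W$ and $W'$ have law $p$. By Jensen's inequality, the means of $\Delta_{WW'}(X)^2$ and $\Delta_{W'W}(X)^2$ are each at most $(3+8h(W))\omega^2/\delta$. Exchanging the two copies gives the same bound for $\Delta_{WW'}(X')^2$.

The last term of (7) equals $(\Delta_{WW'}(X)-\Delta_{WW'}(X'))^2$, so its mean is at most $4(3+8h(W))\omega^2/\delta$. Take means in (7) and divide by two. ∎

We will move a general prior onto such a family of spheres. A small displacement along a known direction costs little, even when its length depends on $X$.

**Proposition 5.** *Fix $v\in D$ and $0<\delta\le1/4$. For any bounded random vector $X$ and any random variable $\tau$ with $|\tau|\le\delta$,*
$$\operatorname{mmse}_{(1+\delta)^2}(X)\le e^{3\delta}\operatorname{mmse}_{1+\delta}(X+\tau v)+2\delta\omega^2.$$

*Proof.* Let $s=1+\delta$, and let $f$ be the Bayes estimator of $X+\tau v$ at precision $s$. Start from an observation of $X$ with precision $s^2$. Add independent Gaussian noise orthogonal to $Hv$, so that the variance in those directions becomes $1/s$. If $Hv=0$, use any fixed direction in its place. Call the result $Y$.

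Given $(X,\tau)$, compare the law of $Y$ with $\mathcal N(H(X+\tau v),s^{-1}I_M)$. The two differ in one coordinate only. In that coordinate the variances are $s^{-2}$ and $s^{-1}$, and the means differ by at most $\delta$. Completing the square shows that the density ratio is everywhere at most
$$\sqrt s\,\exp\Big(\frac{\delta^2}{2(s^{-1}-s^{-2})}\Big)=\sqrt s\,e^{\delta s^2/2}\le e^{2\delta}.$$
Hence $\mathbb E\|f(Y)-X-\tau v\|^2\le e^{2\delta}\operatorname{mmse}_s(X+\tau v)$. The claim follows from
$$\|f(Y)-X\|^2\le(1+\delta)\|f(Y)-X-\tau v\|^2+(1+1/\delta)\delta^2\omega^2.\qquad∎$$

#### 3.2.3 A dimension-free bound

It remains to choose the direction $v$. The choice below makes the entropy of the resulting norm logarithmic in $d$, regardless of $M$, $N$ and the diameter of $K$.

**Proposition 6.** *There is an absolute constant $C$ such that, for i.i.d. uncertainty, every $H$ and every compact symmetric convex $K$,*
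$$\Gamma\le1+C\sqrt{\frac{\log(2+d)}{d}}.$$
*Since $d\ge1/\kappa$, the gain is bounded by an absolute constant.*

*Proof.* Fix $0<\delta\le1/4$ and put $S=(1+\delta)^2+2\delta$. Then $S\le e^{4\delta}$. Also,
$$(1-\delta)^2S=1+2\delta-6\delta^2+2\delta^3+\delta^4\ge1,$$
so $S^{-1/2}+\delta\le1$. By rescaling, the minimax risk on $S^{-1/2}K$ at precision $S$ is $\mathcal R_0(K)/S$.

Let $X$ be any random vector in $S^{-1/2}K$. Take observations $Y_1,Y_2,Y_3$ with precisions $\delta,\delta,(1+\delta)^2$, which sum to $S$.

*Step 1: a preliminary estimate of the norm.* Put
$$a=\mathbb E[X\mid Y_1],\qquad \xi=X-a,\qquad c=2g_a^{\rm T}Y_2-\|a\|^2.$$
Rescaling gives $\mathbb E\|\xi\|^2\le\mathcal R_0(\sqrt\delta K)/\delta\le d\omega^2/\delta$. Since $\|X\|^2=\|\xi\|^2+2a^{\rm T}X-\|a\|^2$, inequality (5) yields
$$\big|\|X\|^2-c\big|\le\|\xi\|^2+2\omega_a\delta^{-1/2}(1+|\zeta|),\qquad\zeta\sim\mathcal N(0,1).\tag{8}$$

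*Step 2: the direction.* Let $v$ maximize $a^{\rm T}v+\|v\|^2$ over $D$, with ties broken lexicographically, and let $\Lambda$ be the maximum. By the symmetry of $D$, we have $\Lambda\ge\max(\omega_a,\omega^2)$. Define
$$\theta=|X^{\rm T}v|+\|v\|^2,\qquad k=\big\lceil2+\|\xi\|^2/\omega^2\big\rceil.$$
Since $a=X-\xi$ and $\|v\|\le\sqrt\theta$,
$$\Lambda\le\theta+\|\xi\|\sqrt\theta\le\theta+\frac\Lambda2+\frac{\theta\|\xi\|^2}{2\Lambda}.$$
It follows that $\theta\ge\Lambda/k$.

*Step 3: rounding the norm.* For one of the two values $\tau=\pm\delta$,
$$\|X+\tau v\|^2-\|X\|^2=2\delta|X^{\rm T}v|+\delta^2\|v\|^2\ge\delta^2\Lambda/k.$$
By the intermediate value theorem, some $\tau\in[-\delta,\delta]$ satisfies
$$\|X+\tau v\|^2=c+\frac{j\delta^2\Lambda}{k},\qquad j=\Big\lceil\frac{k(\|X\|^2-c)}{\delta^2\Lambda}\Big\rceil.$$
Take the smallest such $\tau$. The vector $X+\tau v$ lies in $(S^{-1/2}+\delta)K\subset K$. Given $(Y_1,Y_2)$, the quantities $v$, $c$ and $\Lambda$ are fixed, so $\|X+\tau v\|$ is a function of $W=(j,k)$.

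*Step 4: the entropy.* From (8), $\|\xi\|^2\le k\Lambda$, $\omega_a\le\Lambda$ and $k\ge2$, we obtain
$$1+|j|\le3k^2\delta^{-3}(1+|\zeta|).$$
Put $\ell=\log((2+d)/\delta)\ge\log8$. Since $\mathbb Ek\le3+d/\delta$, Jensen's inequality gives $\mathbb E\log k\le\ell$. The weights $\frac13(1+|j|)^{-2}k^{-2}$, for $j\in\mathbb Z$ and $k\ge2$, sum to less than one. Gibbs' inequality therefore gives
$$h(W\mid Y_1,Y_2)\le\log3+2\,\mathbb E\log(1+|j|)+2\,\mathbb E\log k\le\log108+12\ell\le15\ell.$$

*Step 5: conclusion.* Apply Proposition 5 to $X$ and Proposition 4 to $X+\tau v$, both conditionally on $(Y_1,Y_2)$. Averaging gives
$$\operatorname{mmse}_S(X)\le e^{3\delta}\big[\rho+(6+240\ell)\omega^2/\delta\big]+2\delta\omega^2\le e^{3\delta}\big[\rho+250\,\ell\omega^2/\delta\big].$$
The supremum of the left side over $X$ is at least $e^{-4\delta}\mathcal R_0(K)$. Hence
$$\frac1\Gamma\ge\frac{\rho}{\mathcal R_0(K)}\ge1-7\delta-\frac{250\,\ell}{d\delta}.\tag{9}$$

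Let $\delta_0=\sqrt{\log(2+d)/d}$. If $\delta_0\le1/1014$, use $\delta=\delta_0$. Then $\ell\le2\log(2+d)=2d\delta_0^2$, so (9) gives
$$\Gamma\le(1-507\delta_0)^{-1}\le1+1014\,\delta_0.$$
If $\delta_0>1/1014$, then $d$ is at most an absolute constant $d_0$. In that case (6) gives $\Gamma\le\kappa d_0\le1014\,\kappa d_0\delta_0$. ∎

### 3.3 Case of uncertainty of order $r$ and ellipsoidal $K$

**Proposition 7.** *Let $K=\{x:x^{\rm T}Ax\le1\}$ with $A\succ0$. For every $H$ and every Gaussian uncertainty of order $r$,*
$$\Gamma\le\kappa\min(N,r+3).$$
*For i.i.d. uncertainty, $\Gamma\le3\kappa$.*

*Proof.* The bound $\kappa N$ is (6). The risk of a linear estimator $Gy$ without uncertainty is
$$\operatorname{tr}\big[(I-GH)P(I-GH)^{\rm T}\big]+\|G\|_F^2,\qquad P=xx^{\rm T}.$$
Let $P$ range over all positive semidefinite matrices with $\operatorname{tr}(AP)\le1$, and exchange the infimum over $G$ with the maximum over $P$. For a maximizer $P$ and $L=P^{1/2}$, the Wiener filter formula gives
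$$\mathcal R_0(K)\le\operatorname{tr}\big[L(I+LH^{\rm T}HL)^{-1}L\big]=\sum_{i=1}^N\alpha_i.$$
Here $\alpha_1\ge\dots\ge\alpha_N\ge0$ are the generalized eigenvalues associated with the quotient
$$q(z)=\frac{\|Lz\|^2}{\|z\|^2+\|HLz\|^2}.$$

Choose unit vectors $z_1,z_2,\dots$ in turn, as long as $(j-1)(r+3)<N$. The vector $z_j$ maximizes $q$ subject to being orthogonal to
$$z_i,\quad L^2z_i,\quad LALz_i,\quad LQ_1Lz_i,\ \dots,\ LQ_rLz_i\qquad\text{for all }i<j.$$
These are at most $(j-1)(r+3)$ linear constraints. The Courant–Fischer theorem gives $q(z_j)\ge\alpha_{(j-1)(r+3)+1}$.

The vectors $v_j=Lz_j$ satisfy the orthogonality conditions of Proposition 1. Since the $z_j$ are orthonormal, every $x=\sum_jt_jv_j$ with $|t_j|\le1$ obeys
$$x^{\rm T}Ax=\sum_jt_j^2z_j^{\rm T}LALz_j\le\operatorname{tr}(AP)\le1.$$
Proposition 1 now gives
$$\kappa\rho\ge\sum_jq(z_j)\ge\frac1{r+3}\sum_{i=1}^N\alpha_i\ge\frac{\mathcal R_0(K)}{r+3}.$$
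In the i.i.d. case $LQ_1L=L^2$, so each $z_i$ imposes only three constraints. ∎

### 3.4 An estimator that approaches the bounds

Let $K$ be the centered ball of radius $B$, and let $u=x_{1:k}$ consist of the first $k$ coordinates of $x$. Let $F$ be a continuous map on $\{u:\|u\|\le B\}$ such that $F(u')=F(u)$ implies $u'=\pm u$. Algorithm 1 recovers $u$ up to sign from an estimate of $F(u)$, and then makes a soft decision on the sign.

> **Algorithm 1** (soft-sign estimator)
>
> **Input:** $y_{1:k}$ and an estimate $\widehat f$ of $F(u)$.
>
> 1. Find $\widehat u$ minimizing $\|F(u')-\widehat f\|$ over $\|u'\|\le B$.
> 2. Return $\widehat u\,\tanh(\widehat u^{\rm T}y_{1:k})$.

**Proposition 8.** *Consider models indexed by $n$ in which $y_{1:k}\sim\mathcal N(u,\sigma_n^2I_k)$ is independent of $\widehat f$. Suppose that $\sigma_n\to1$ and that $\widehat f\to F(u)$ in probability, both uniformly in $x\in K$. Then the worst-case MSE of Algorithm 1 for $u$ has limit superior at most $1/\kappa$.*

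*Proof.* We have $\|F(\widehat u)-F(u)\|\le2\|\widehat f-F(u)\|$. By compactness, $\min(\|\widehat u-u\|,\|\widehat u+u\|)\to0$ in probability, uniformly in $x$. Given $\widehat u$, the risk is $J(\widehat u,u,\sigma_n)$, where
$$J(u',u,\sigma)=\mathbb E\big\|u'\tanh\big(u'^{\rm T}(u+\sigma Z)\big)-u\big\|^2,\qquad Z\sim\mathcal N(0,I_k).$$
This function is bounded and uniformly continuous for $\|u\|,\|u'\|\le B$ and $0\le\sigma\le2$. Finally, $J(\pm u,u,1)=\|u\|^2m(\|u\|^2)\le1/\kappa$. ∎

## 4. Examples

This section shows that the constant $\kappa$ and the linear growth in $r$ cannot be improved, and that the assumptions on $K$ are needed. It ends with a comparison to GRV-ML and the CRB.

The minimax risk for a unit-variance normal mean in $[-b,b]$ tends to one as $b\to\infty$ [17]. Suppose that the first $k$ columns of $H$ are orthonormal and that $K$ is the centered ball of radius $B$. Product priors on a $k$-dimensional cube of half-side $B/\sqrt k$ then give
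$$\mathcal R_0(K)\ge k-o(1)\qquad\text{as }B\to\infty,\tag{10}$$
uniformly over such $H$.

### 4.1 Example 1 where $R=N$ and the gain approaches $\kappa$

Fix $N\ge1$, and let $K$ be the centered ball of radius $B$. Take i.i.d. uncertainty with
$$M=N+n,\qquad H=\begin{bmatrix}\operatorname{diag}(1,n,\dots,n)\\0_{n\times N}\end{bmatrix},\qquad\sigma_e^2=n^{-1/4}.$$
The measurements are independent, with variance $\sigma_n^2=1+n^{-1/4}\|x\|^2$. For $2\le j\le N$, the estimate $\widehat x_j=y_j/n$ has MSE $O(n^{-2})$. Put
$$\widehat f=n^{1/4}\Big(\frac{\|y_{N+1:M}\|^2}{n}-1\Big)-\sum_{j=2}^N\widehat x_j^2.$$
The first term has mean $\|x\|^2$ and variance $2\sigma_n^4n^{-1/2}$. Thus $\widehat f\to x_1^2$ in probability, uniformly on $K$, and $\widehat f$ is independent of $y_1$.

Proposition 8 with $k=1$ and $F(u)=u^2$ gives $\limsup_n\mathcal R_E(K)\le1/\kappa$. Letting $B\to\infty$ in (10) shows that the supremum of $\Gamma$ over balls is exactly $\kappa$, for every $N$.

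### 4.2 Example 2 where $R=M<N$ and the gain approaches $\kappa$

Start from Example 1 with one unknown. Replace its mean matrix by $[I_M\ \ 0]\in\mathbb R^{M\times N}$, for any $N>M$, and let $K$ be the segment $[-B,B]\times\{0\}$. On this segment the model is unchanged.

Now thicken the segment to an ellipsoid with semi-axes $B,\eta,\dots,\eta$. This does not decrease $\mathcal R_0$. Estimators may be taken bounded, and the risk of a bounded estimator is continuous in $x$. Hence the increase in $\mathcal R_E$ vanishes as $\eta\to0$. The ellipsoid is aligned, so Proposition 2 is sharp among underdetermined systems of full row rank.

### 4.3 Example 3 where the gain grows linearly with $r$

Let $r\ge1$ and $k=\min(N,\lfloor(r+1)/2\rfloor)$. Choose $b_1,\dots,b_{2k-1}\in\mathbb R^k$ such that any $k$ of them are linearly independent, for instance $b_i=(1,i,\dots,i^{k-1})^{\rm T}$. Put $F(u)=((b_i^{\rm T}u)^2)_{i=1}^{2k-1}$. If $F(u')=F(u)$, then one of $u'-u$ and $u'+u$ is orthogonal to $k$ of these vectors. Hence $u'=\pm u$, as observed in [13].

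Let $K$ be the centered ball of radius $B$. The first $N$ rows of $H$ form $\operatorname{diag}(I_k,nI_{N-k})$, and the corresponding rows of $E$ are zero. For each $i$, append $n$ zero rows to $H$. Each corresponding row of $E$ is $(b_i^{\rm T},0)$ multiplied by an independent standard normal variable. The order of this uncertainty is at most $2k-1\le r$.

The measurements in the $i$th group are i.i.d. $\mathcal N(0,1+(b_i^{\rm T}u)^2)$. Their mean squares, minus one, estimate $F(u)$ consistently and uniformly on $K$. The coordinates $x_{k+1:N}$ are estimated as in Example 1. By Proposition 8 and (10), the supremum of $\Gamma$ over $n$ and $B$ is at least $\kappa k$.

Together with Proposition 7, this gives
$$\kappa\min\big(N,\lfloor(r+1)/2\rfloor\big)\le\sup\Gamma\le\kappa\min(N,r+3).$$
The supremum is over all $M$, all $H$, all centered ellipsoids in $\mathbb R^N$, and all Gaussian uncertainties of order at most $r$. It equals $\kappa N$ when $r\ge2N-1$.

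Unequal variances alone already produce linear growth. Take the example with $k$ unknowns, and normalize the $b_i$ by an invertible linear map so that the matrix $\Psi$ with rows $b_i^{\rm T}$ has orthonormal columns. In the isometric coordinates $x'=\Psi x\in\mathbb R^{2k-1}$, we have $b_i^{\rm T}x=x_i'$. The uncertainty matrix then has independent entries with variances $0$ or $1$. Thickening $\Psi K$ as in Example 2 gives ellipsoids in dimension $2k-1$ with gain at least $\kappa k-o(1)$.

### 4.4 Example 4 where $K$ is not symmetric or not convex

Take i.i.d. uncertainty with $\sigma_e=1$. For $K=[0,1]$ and $H=0$, one has $\mathcal R_0(K)=1/4$. The sample variance determines $x$ in the limit $M\to\infty$, so $\mathcal R_E(K)\to0$.

Next consider the symmetric set of sparse vectors
$$K=\{x\in\mathbb R^2:\|x\|\le1,\ x_1x_2=0\}.$$
Let $H$ consist of the row $(n,2n)$ followed by $n$ zero rows. Without uncertainty, $(1,0)$ and $(0,1/2)$ are indistinguishable, so $\mathcal R_0(K)\ge5/16$. With uncertainty, the pair $(x_1+2x_2,\|x\|^2)$ can be estimated consistently, uniformly on $K$. This pair is a continuous injective function on the compact set $K$, so $\mathcal R_E(K)\to0$. In both cases the gain is unbounded.

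### 4.5 Performance comparisons

Return to Example 1 with $N=1$. The CRB [4, 6] is
$$\big(\sigma_n^{-2}+2M\sigma_e^4x^2\sigma_n^{-4}\big)^{-1},$$
which tends to zero at every $x\ne0$. However, if $B^2\ge\gamma_*$, the pair $\pm\sqrt{\gamma_*}$ forces a worst-case MSE of at least $1/\kappa\approx0.48$. Algorithm 1 attains this value in the limit.

The maximum likelihood estimate $\widehat x_{\rm ML}$ computed by GRV-ML does not. Put $\widehat s=\|y_{2:M}\|^2/M$ and $s(t)=1+\sigma_e^2t^2$. Up to a term independent of $t$, the negative loglikelihood at $t$ is
$$\frac{(y_1-t)^2}{2s(t)}+\frac M2\,\phi\Big(\frac{\widehat s}{s(t)}\Big),\qquad\phi(z)=z-1-\log z\ge0.$$
Fix $x>0$, so that $\widehat s=s(x)+O_P(n^{-1/2})$. With probability tending to one, $s(t)=\widehat s$ has a solution, and the objective there is $O_P(1)$. The minimizer therefore satisfies $\phi(\widehat s/s(\widehat x_{\rm ML}))=O_P(1/n)$. This gives $\widehat x_{\rm ML}^2=x^2+O_P(n^{-1/4})$.

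The minimizer has the sign of $y_1$, which is wrong with limiting probability $\Phi(-x)$, where $\Phi$ is the standard normal distribution function. The limit inferior of its MSE is thus at least $4x^2\Phi(-x)$. At $x=1.2$ this exceeds $0.66$.

## 5. Conclusion

We have bounded how much Gaussian model uncertainty can lower the minimax MSE of linear regression. For i.i.d. uncertainty, the supremum of the gain is exactly $\kappa\approx2.085$ on centered balls. On all compact symmetric convex sets the gain is bounded by an absolute constant, and any benefit vanishes as the effective dimension grows. For uncertainty of order at most $r$ on centered ellipsoids, the supremum is of order $\min(r,N)$.

These results concern worst-case risk, and the extremal examples let $M$ grow. The absolute constant obtained in Proposition 6 is large. We do not know whether it can be lowered to $\kappa$, whether the rate $\sqrt{\log d/d}$ is optimal, or whether Proposition 7 extends to all symmetric convex sets.
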